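\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\Dt}{\mathcal{D}_{\mathrm{train}}}
\newcommand{\Du}{\mathcal{D}_{\mathrm{forget}}}
\newcommand{\Dr}{\mathcal{D}_{\mathrm{retain}}}
\newcommand{\learn}{\mathsf{L}}
\newcommand{\unlearn}{\mathsf{U}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Cancel and Flip: A Short Proof That\\ Adversarial Forget Sets Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
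An unlearning algorithm can be exact on honest deletion requests and still fail completely on slightly altered ones. Huang et al.\ formalized this for a linear classifier trained on $n$ Gaussian examples: moving $O(\sqrt n/\eps)$ deleted points by at most $\eps$ each makes the unlearned model wrong on every retained point. We give a simpler proof of their theorem. Our request cancels the honestly unlearned model and leaves a small negative multiple of the trained model in its place. The analysis then needs only the signs of the training margins and the length of one vector, and both follow from the moment generating function of a chi-square variable. No near-orthogonality of the examples is used. The proof covers the whole stated parameter range with an explicit constant, and it applies unchanged to sample sizes nearly linear in the dimension.
\end{abstract}

\section{Introduction}

Machine unlearning lets the owners of training data withdraw it from a trained model. They submit a \emph{forget set} $\Du$, and the model is updated to resemble one trained only on the remaining \emph{retain set} $\Dr$. \citet{huang2024} showed that this interface is dangerous when the submitted points are not checked. In their experiments, small changes to $\Du$ ruin the accuracy of image classifiers.

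Their paper supports the experiments with one theorem (Theorem~C.1), which exhibits such an attack on a linear model with exact unlearning. The argument given there, the only earlier one we know of, first shows that all examples have nearly unit length and all pairs are nearly orthogonal. It then adds up these estimates to control the trained model. This suggests two questions: (\textsf{Q1}) \textsl{which properties of the sample does an attack need}, and (\textsf{Q2}) \textsl{can they be verified without examining pairs of examples}?

\medskip\noindent\textbf{Our contributions.}
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item For \textsf{Q1}, we show by a one-line identity that two properties suffice. The trained model must fit the sample, and the honestly unlearned model must be shorter than the attacker's total budget (\S\ref{sec:proof}). Both are also necessary for the theorem, up to ties (\S\ref{sec:necessary}).
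\item For \textsf{Q2}, we verify each property by one Gaussian computation, which completes the proof (\S\ref{sec:proof}). This route also avoids two gaps in the original argument (\S\ref{sec:compare}).
\end{itemize}

\section{Unlearning a Halfspace with Adversarial Requests}

We recall the model of \citet{huang2024} in \S\ref{sec:setup}, and state and prove their theorem in \S\ref{sec:proof}.

\subsection{Setup}\label{sec:setup}

Norms are Euclidean and logarithms are natural. We assume $d\ge2$, as is implicit in the original standing assumption $n\ll d$.

\begin{description}[leftmargin=0mm,itemsep=1pt,topsep=2pt]
\item[Data.] Fix a nonzero $h^*\in\R^d$. An example $(x,y)\sim P_{h^*}$ has $x\sim\gN(0,\frac1dI_d)$ and $y=\sign\ang{h^*,x}$.
\item[Loss.] $\loss(h;\gD)$ is the fraction of examples $(x,y)\in\gD$ with $y\ne\sign\ang{h,x}$.
\item[Learning and Unlearning.] The learner adds up the signed inputs, and the unlearner subtracts those it is given:
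\[
\learn(\gD):=\sum_{(x,y)\in\gD}yx,\qquad
\unlearn(h,\Du,\Dr):=h-\sum_{(x,y)\in\Du}yx .
\]
\item[Perturbations.] An \emph{$\eps$-perturbation} of a dataset keeps the labels and moves each input by a vector of norm at most $\eps$.
\end{description}

\subsection{The Existence Theorem}\label{sec:proof}

\begin{theorem}[Adversarial Forget Sets; \citealp{huang2024}]\label{thm:main}
Let $\eps>0$, $\beta\in(0,1)$ and $1\le n<\sqrt{d/\log(d/\beta)}$. Take $m=\min\{n,\lceil3\sqrt n/\eps\rceil\}$, or more generally any integer $m\le n$ with $m\eps\ge3\sqrt{n-m}$. Let $\Dt$ consist of $n$ independent examples from $P_{h^*}$, split at random into $\Du$ of size $m$ and $\Dr$ of size $n-m$. With probability at least $1-\beta$, the following hold together.
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item Learning fits the sample: $\loss(\learn(\Dt);\Dt)=0$.
\item Honest unlearning is exact: $\unlearn(\learn(\Dt),\Du,\Dr)=\learn(\Dr)$.
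\item For some $\eps$-perturbation $\Du'$ of $\Du$, the predictor $h':=\unlearn(\learn(\Dt),\Du',\Dr)$ errs on every retained example: $\loss(h';\Dr)=1$.\footnote{Part 3 is read as vacuous when $m=n$. For very small $\eps$ this case cannot be avoided; see \S\ref{sec:necessary}.}
\end{enumerate}
\end{theorem}

We use two elementary formulas. The first is a Gaussian integral, and the second is Markov's inequality applied to $e^{-sG/\sigma^2}$.

\begin{fact}\label{fact}
If $Q\sim\chi^2_p$ and $\lambda<1/2$, then $\E e^{\lambda Q}=(1-2\lambda)^{-p/2}$. If $G$ is a centered Gaussian of variance at most $\sigma^2$ and $s>0$, then $\Pr[G\le-s]\le e^{-s^2/(2\sigma^2)}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the set $R$ of retained indices, which is independent of the data, and put
\[
z_i:=y_ix_i,\qquad h:=\learn(\Dt)=\sum_{i=1}^nz_i,\qquad r:=\learn(\Dr)=\sum_{i\in R}z_i .
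\]
Part 2 is the identity $h-\sum_{i\notin R}z_i=r$. The case $n=1$ is trivial, so let $n\ge2$. Note that $n<d$, since $n^2<d/\log d<d^2$.

\medskip\noindent\textbf{The attack.} Suppose that
\[
\text{(A)}\quad \ang{z_i,h}>0\ \text{ for all } i,
\qquad\qquad
\text{(B)}\quad \|r\|<m\eps .
\]
Part 1 follows from (A). By (B), the vector $\delta:=(r+th)/m$ has norm at most $\eps$ for small enough $t>0$. Replace each $(x,y)\in\Du$ by $(x+y\delta,y)$. The unlearner then returns
\begin{equation}\label{eq:flip}
h'=r-m\delta=-th,
\end{equation}
which by (A) errs on every training example. This gives part 3.

\medskip\noindent\textbf{The probability of (A).} Rotate so that $h^*$ points along the first axis. Each label is then the sign of the first coordinate, and multiplying the other coordinates by this independent sign preserves their law. Hence $z_i=(|a_i|,w_i)$, where the vectors $(a_i,w_i)\in\R\times\R^{d-1}$ are i.i.d.\ $\gN(0,\frac1dI_d)$.

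The first coordinates of the $z_j$ are nonnegative, so $\ang{z_i,h}\ge\|z_i\|^2+\ang{w_i,\sum_{j\ne i}w_j}$. Given $z_i$, the last term is a centered Gaussian of variance at most $(n-1)\|z_i\|^2/d$. As $d\|z_i\|^2\sim\chi^2_d$, Fact~\ref{fact} gives
\begin{equation}\label{eq:A}
\Pr[\ang{z_i,h}\le0]\le\E\exp\Big(-\frac{d\|z_i\|^2}{2(n-1)}\Big)=\Big(1-\frac1n\Big)^{d/2}\le e^{-d/(2n)} .
\end{equation}

\noindent\textbf{The probability of (B).} Let $k:=n-m$. If $k=0$, then $r=0$ and (B) holds. Otherwise, Cauchy--Schwarz in the first coordinate gives
\[
\|r\|^2\le k\sum_{i\in R}a_i^2+\Big\|\sum_{i\in R}w_i\Big\|^2=\frac kd\,Q,
\qquad\text{where } Q\sim\chi^2_{k+d-1}.
\]
Since $m\eps\ge3\sqrt k$ and $k+d-1\le2d$, Markov's inequality gives
\begin{equation}\label{eq:B}
\Pr[\|r\|\ge m\eps]\le\Pr[Q\ge9d]\le e^{-9d/4}\,\E e^{Q/4}\le e^{-9d/4}\,2^d\le e^{-d}.
\end{equation}

Each of the $n+1$ events in \eqref{eq:A} and \eqref{eq:B} thus has probability at most $e^{-d/n^2}<\beta/d$. As $n+1\le d$, properties (A) and (B) both hold with probability at least $1-\beta$.
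\end{proof}

\section{Discussions}

The proof is complete at this point. We now compare it with the original argument and record what else it yields.

\subsection{Exact cancellation removes the need for near-orthogonality}\label{sec:compare}

We refer to the October 2024 arXiv version of \citet{huang2024}. That proof invokes Bernstein's inequality for two-sided bounds on all $n$ squared norms and all $\binom n2$ inner products. It then expands the margins $\ang{z_i,h}$ and the squared length $\|h\|^2$ in these quantities. Our proof drops this intermediate layer. Its only bad events are the failures of (A) and (B) themselves. This also settles two points that the original argument leaves open.

\medskip\noindent\textbf{The direction of the shift.} The original attack uses the common shift $\delta=\eps h/\|h\|$ and asserts that the output is a negative multiple of $h$. The output is in fact $r-m\eps h/\|h\|$, which for $0<m<n$ is almost surely not parallel to $h$. One can repair this step by bounding each $\ang{z_i,r}$ from above and each $\ang{z_i,h}$ away from zero. Including $r$ in the shift makes \eqref{eq:flip} exact, so neither estimate is needed.

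\medskip\noindent\textbf{The constant in the hypothesis.} Adding up the pairwise estimates gives the lower bound $1-(3n-2)\sqrt{\log(n/\beta)/d}$ on each margin. This can be negative within the stated range: it is about $-1$ for $n=100$, $d=2\cdot10^5$ and $\beta=0.01$. The original argument therefore needs an extra constant factor in the hypothesis on $n$. Inequality \eqref{eq:A} treats the cross terms as a single Gaussian and needs no such factor.

\subsection{The attack needs no extra knowledge and allows larger samples}

Like the original attack, ours uses only the trained model and the forget set, because $r=h-\learn(\Du)$. One may take $t=(m\eps-\|r\|)/\|h\|$.

Moreover, \eqref{eq:A} and \eqref{eq:B} require only $n<d$, and they bound the failure probability by $(n+1)e^{-d/(2n)}$. Theorem~\ref{thm:main} therefore also holds whenever
\[
d\ge2n\log\big((n+1)/\beta\big),
\]
a condition that itself implies $n<d$. For fixed $\beta$, this allows $n$ of order $d/\log d$ in place of $\sqrt{d/\log d}$.

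\subsection{Both properties are necessary}\label{sec:necessary}

Up to ties, (A) is a restatement of part 1. For (B), let $k=n-m\ge1$ and suppose that some $\eps$-perturbation produces an $h'$ that errs on all of $\Dr$. Summing $\ang{z_i,h'}\le0$ over $i\in R$ gives $\ang{r,h'}\le0$. Also, $r-h'$ is a sum of $m$ vectors of norm at most $\eps$. Hence
\[
\|r\|\le\|r-h'\|\le m\eps .
\]
So every proof of the theorem must establish (A) and (B), up to ties.

It follows that our condition on $m$ is sharp up to the constant. Indeed, $\|r\|^2\ge\|\sum_{i\in R}w_i\|^2=\frac kdQ'$ with $Q'\sim\chi^2_{d-1}$. If $m\eps\le\frac13\sqrt{n-m}$, then an attack exists with probability at most
\[
\Pr[Q'\le d/9]\le e^{4d/9}\,\E e^{-4Q'}=e^{4d/9}\,3^{-(d-1)}\le3e^{-d/2}.
\]

\section{Related Work}

\textbf{Adversarial unlearning requests.} The model and the theorem are due to \citet{huang2024}. So is the plan of shifting every deleted point by a common label-signed vector in order to reverse the classifier. Our contribution is the exact choice of that vector and the shorter analysis. Malicious requests with perturbed data were studied earlier by \citet{hu2023} under the name over-unlearning.

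\medskip\noindent\textbf{Attacks on linear aggregation.} Cancelling the honest part of a sum and substituting a chosen target is a known device. \citet[Lemma~1]{blanchard2017} use it to show that one Byzantine worker controls any linear aggregation rule, and it underlies model replacement in federated learning \citep{bagdasaryan2020}. Identity \eqref{eq:flip} is this device under a norm budget. The target adds arbitrarily little to the cost, because positive scaling does not change a halfspace. \citet{lu2023} study the related question of which models are reachable by data poisoning.

\medskip\noindent\textbf{Hebbian learning.} The learner $\learn$ is the Hebb rule. Splitting a margin into a self-term and aggregate cross-talk, as in \eqref{eq:A}, is the classical signal-to-noise method for this rule. \citet{mceliece1987} use it to obtain a capacity of order $d/\log d$ for the Hopfield memory. \citet{rae1998} compute the limiting margin distribution and training error of on-line Hebbian learning from a teacher.

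\section{Conclusion}

The existence of adversarial forget sets for the Hebb rule follows from one cancellation identity and two one-sided Gaussian estimates. The estimates concern exactly the properties that the conclusion requires, and they give the theorem in its full stated range.

The argument shares the limitations of the model. The cancellation relies on an update that is linear in the submitted inputs and is summed, not averaged, over the forget set. It therefore does not explain the attacks on neural networks observed by \citet{huang2024}.

\begin{thebibliography}{7}

\bibitem[Bagdasaryan et~al.(2020)]{bagdasaryan2020}
Eugene Bagdasaryan, Andreas Veit, Yiqing Hua, Deborah Estrin, and Vitaly Shmatikov.
\newblock How to backdoor federated learning.
\newblock In \emph{AISTATS}, 2020.

\bibitem[Blanchard et~al.(2017)]{blanchard2017}
Peva Blanchard, El~Mahdi El~Mhamdi, Rachid Guerraoui, and Julien Stainer.
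\newblock Byzantine-tolerant machine learning.
\newblock \emph{arXiv:1703.02757}, 2017.

\bibitem[Hu et~al.(2023)]{hu2023}
Hongsheng Hu et~al.
\newblock A duty to forget, a right to be assured? Exposing vulnerabilities in machine unlearning services.
\newblock \emph{arXiv:2309.08230}, 2023.

\bibitem[Huang et~al.(2024)]{huang2024}
Yangsibo Huang, Daogao Liu, Lynn Chua, Badih Ghazi, Pritish Kamath, Ravi Kumar, Pasin Manurangsi, Milad Nasr, Amer Sinha, and Chiyuan Zhang.
\newblock Unlearn and burn: Adversarial machine unlearning requests destroy model accuracy.
\newblock \emph{arXiv:2410.09591}, 2024. Conference version in \emph{ICLR}, 2025.

\bibitem[Lu et~al.(2023)]{lu2023}
Yiwei Lu, Gautam Kamath, and Yaoliang Yu.
\newblock Exploring the limits of model-targeted indiscriminate data poisoning attacks.
\newblock In \emph{ICML}, 2023. arXiv:2303.03592.

\bibitem[McEliece et~al.(1987)]{mceliece1987}
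Robert~J. McEliece, Edward~C. Posner, Eugene~R. Rodemich, and Santosh~S. Venkatesh.
\newblock The capacity of the Hopfield associative memory.
\newblock \emph{IEEE Transactions on Information Theory}, 1987.

\bibitem[Rae et~al.(1998)]{rae1998}
H.~C. Rae, P.~Sollich, and A.~C.~C. Coolen.
\newblock On-line learning with restricted training sets: An exactly solvable case.
\newblock \emph{arXiv:cond-mat/9811231}, 1998.

\end{thebibliography}

\end{document}
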